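\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
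\DeclareMathOperator{\Lex}{Lex}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\osc}{osc}

\title{An Exact Representation of Optimal Fair Classifiers\\for Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an explicit, finitely parametrized form of the Bayes optimal fair classifier that is valid for every distribution and every fairness tolerance, including zero. It covers multiclass problems, overlapping groups, and the attribute-blind setting. Xian and Zhao showed that a linear post-processing of the Bayes scores is optimal provided that it has no ties. Later characterizations with several constraints either leave the ties unresolved or give up exact optimality. We resolve the ties by a short cascade of further linear post-processings, the last of which has weights that slide along a line with one scalar statistic of the scores. The classifier is exactly optimal, and it is deterministic whenever the scores have no atoms. In general it randomizes on at most $d$ atoms, where $d$ is the number of independent constraints. With $L$ classes and constraints that involve $m$ independent group contrasts, it has at most $\min\{d,(L-1)(m-1)+1\}$ tie-breaking levels. Both counts are attained exactly for statistical parity, equal opportunity, and equalized odds. The same construction replaces the prediction-time noise of LinearPost by a deterministic term.
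\end{abstract}

\section{Introduction}\label{sec:intro}

Group fairness criteria ask that a classifier produce its outputs at similar rates on different parts of a population. Statistical parity (SP) compares the rates across values of a sensitive attribute. Equal opportunity (EOpp) and equalized odds (EO) also condition on the true label \citep{hardt2016}. Post-processing enforces such criteria on top of an already trained predictor, and its theoretical justification is a \emph{representation theorem}: a statement that some optimal fair classifier is a simple function of the Bayes scores.

\citet{xian2024} proved such a theorem for all of these criteria at once, for any number of classes, and with or without access to the sensitive attribute. Their classifier adds a linear function of the group probabilities to the risk of each class and predicts the class with the smallest total. The theorem assumes that this class is almost surely unique, whatever the weights.

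The assumption excludes important cases. It fails for predictors with finitely many values, such as trees and binned calibrators. For EO the risk is itself a linear function of the group probabilities, so some choice of weights ties all classes, and the assumption as stated holds for no distribution. The conclusion can fail too. There are problems with continuously distributed scores on which every exactly fair deterministic linear post-processing has error $1/2$, while the optimum is close to $0$ (Example~\ref{ex:eo}). The usual remedies are to add noise to the scores or to replace the minimum by a softmax. Both solve a perturbed problem, and both make the predictions random.

In this paper we remove the assumption without perturbing the problem. We describe how to break the ties optimally, and we determine exactly how many levels of tie-breaking and how many randomized inputs this takes in the worst case.

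Section~\ref{sec:summary} sets up the problem and summarizes the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:main} states the representation and the matching lower bounds, and derives the former. Section~\ref{sec:alg} gives a noise-free post-processing algorithm, instantiations, and a finite-sample guarantee. The remaining proofs are in the appendix.

\subsection{Preliminaries and Main Results}\label{sec:summary}

We use the setting of \citet{xian2024}. There are features $X\in\calX$, a label $Y\in\calY=[L]$ with $L\ge2$, and indicators $Z\in\{0,1\}^K$ of possibly overlapping groups, with $p_k=\PP(Z_k=1)>0$. The \emph{pointwise risk} $r(x,y)$ is the expected cost of predicting $y$ at $x$, and is integrable. For the 0-1 loss, $r(x,y)=1-\PP(Y=y\mid X=x)$. The \emph{group predictor} is $g(x,k)=\PP(Z_k=1\mid X=x)$. We call $s(x)=(r(x,\cdot),g(x,\cdot))\in\RR^{L+K}$ the \emph{scores}.

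A classifier is a measurable map $x\mapsto\pi(x,\cdot)$ into the distributions on $\calY$. Its risk is $R(\pi)=\E\sum_y r(X,y)\pi(X,y)$. It is \emph{supported on} a family of sets $S(x)\subseteq\calY$ if, almost surely, $\pi(X,y)=0$ for all $y\notin S(X)$.

\begin{definition}[Group Fairness]\label{def:fair}
Let $\calC=\{(y_c,\calI_c)\}_{c\in[C]}$ with $y_c\in\calY$ and $\calI_c\subseteq[K]$. Write $\rho_{c,k}(\pi)=\E[g(X,k)\pi(X,y_c)]/p_k$ for the rate at which group $k$ receives class $y_c$. For $\alpha\ge0$, the classifier $\pi$ is \emph{$\alpha$-fair} if $|\rho_{c,k}(\pi)-\rho_{c,k'}(\pi)|\le\alpha$ for all $c$ and all $k,k'\in\calI_c$.
\end{definition}

The problem is
\begin{equation}\label{eq:prob}
\OPT=\min\{R(\pi):\pi\text{ is $\alpha$-fair}\}.
\end{equation}
For a matrix $w\in\RR^{L\times K}$ with rows $w_y$, define the \emph{fairness risk} $f_w(x,y)=\sum_k g(x,k)w(y,k)$. A vector $\psi=(\psi_{c,k})_{c\in[C],k\in\calI_c}$ is \emph{balanced} if $\sum_{k\in\calI_c}\psi_{c,k}=0$ for every $c$. The dual program of Xian and Zhao, after eliminating its pointwise variable, is
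\begin{equation}\label{eq:dual}
\max_{\psi\text{ balanced}}\ G(\psi)=\E\min_y\,(r+f_{w^\psi})(X,y)-\frac\alpha2\|\psi\|_1,
\qquad
w^\psi(y,k)=-\sum_{c:\,y_c=y,\,k\in\calI_c}\frac{\psi_{c,k}}{p_k}.
\end{equation}

For a subspace $V\subseteq\RR^{L\times K}$, let $d(V)$ be its dimension modulo its matrices with all rows equal. Let $m(V)$ be the dimension of the span of all rows of all its matrices, and put
\[
J^*(V)=\min\{d(V),\ (L-1)(m(V)-1)+1\}.
\]
We write $d,m,J^*$ for these numbers when $V$ is $W=\{w^\psi:\psi\text{ balanced}\}$. If $d=0$, every classifier is fair, so we take $d\ge1$. Table~\ref{tab:counts} lists the values for the standard criteria.

\begin{table}[t]
\caption{The parameters for a sensitive attribute $A\in[n]$, $n\ge2$. The groups are $\{A=a\}$ for SP and $\{A=a,Y=y\}$ otherwise. In each row, $d$ is the exact worst-case number of randomized atoms and $J^*$ is the exact worst-case number of tie-breaking levels.}
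\label{tab:counts}
\centering\small
\begin{tabular}{lllll}
\toprule
Criterion & $\calC$ & $m$ & $d$ & $J^*$\\
\midrule
SP & $\{(y,[n])\}_y$ & $n-1$ & $(L-1)(n-1)$ & $(L-1)(n-2)+1$\\
EOpp ($L=2$) & $\{(1,[n]\times\{1\})\}$ & $n-1$ & $n-1$ & $n-1$\\
Multiclass EOpp & $\{(y,[n]\times\{y\})\}_y$ & $L(n-1)$ & $L(n-1)$ & $L(n-1)$\\
EO & $\{(y,[n]\times\{y'\})\}_{y,y'}$ & $L(n-1)$ & $L(L-1)(n-1)$ & $d-L+2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main Results.}
Given \emph{levels} $F_0,\dots,F_J:\calX\times\calY\to\RR$, the \emph{cascade} $\Lex(F_0,\dots,F_J)$ is the following deterministic classifier. On input $x$, it keeps the classes that minimize $F_0(x,\cdot)$, then those among them that minimize $F_1(x,\cdot)$, and so on. It outputs the smallest surviving class.

Theorem~\ref{thm:main} shows that, for every distribution, an optimal fair classifier is
\begin{equation}\label{eq:form}
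\Lex\big(\,r+f_{w^\psi},\ \underbrace{f_{w_1},\dots,f_{w_{J-1}}}_{\text{linear levels}},\ \underbrace{f_{w_J}+t\,f_u}_{\text{sliding level}}\,\big),\qquad J\le J^*,
\end{equation}
except on at most $d$ atoms, where it draws from a fixed table. Here $\psi$ is any dual maximizer, so the leading level is the rule of Xian and Zhao. The scalar $t(x)\in[0,1]$ can be a generic linear projection of the scores, suitably rescaled. The last level is then a linear post-processing whose weights $w_J+t(x)u$ move along a segment.

Theorem~\ref{thm:lower} shows that neither $J^*$ nor $d$ can be lowered by one, for any row of Table~\ref{tab:counts} and any $L$ and $n$. With two classes, the lower bound on $J$ holds even if every level may be an arbitrary continuous function of the scores. Example~\ref{ex:eo} shows that the sliding term cannot be dropped.

If an arbitrarily small excess risk is acceptable, then a single level suffices for exact $\alpha$-fairness (Theorem~\ref{thm:one}). For atomless scores this gives a deterministic version of LinearPost, the algorithm of Xian and Zhao, with a finite-sample guarantee (Theorem~\ref{thm:sample}).

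\subsection{Related Work}\label{sec:related}

\paragraph{Optimal Fair Classifiers.}
Representations for two classes or for particular criteria appear in \citet{hardt2016}, \citet{menon2018}, \citet{xian2023}, \citet{chen2024}, and \citet{zeng2024}. Several general results do not assume uniqueness. \citet[Lemma~2.1]{chzhen2025}, under Slater's condition, and \citet{zhang2026}, for positive tolerance, show that an optimal classifier is supported on the minimizers of the leading level. They do not determine its distribution on those minimizers. Their explicit classifiers are softmax rules, which solve an entropy-regularized problem and randomize at every input. \citet{charusaie2024} also allow an unspecified tie-breaking function, and identify it when there is a single constraint. \citet[Proposition~10]{narasimhan2024} represent the optimum as a random mixture of classifiers that are each optimal for some linear metric. Under a continuity assumption, two components suffice \citep{yang2020}. Our representation is explicit and exactly optimal for any number of constraints, with no condition on the distribution and no randomization away from atoms.

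\paragraph{Removing Randomization.}
On an atomless space, the \emph{existence} of a deterministic optimum follows from the theorems of \citet{lyapunov1940} and \citet{dww1951}, which give no finite parametrization. \citet{cotter2019} derandomize classifiers approximately by hashing. Our sliding level gives an exact derandomization with two weight matrices. Multiplying the constraint functions by a scalar is reminiscent of the Markov moment problem, where optimizing the next power moment produces a $\{0,1\}$-valued solution \citep{krein1977}. Here there is no Chebyshev structure, and a generic direction $u$ takes its place. For finite $\calX$, the bound $d$ on randomized inputs is the familiar count for basic solutions of a linear program.

\paragraph{Lexicographic Rules.}
Iterating supporting hyperplanes is classical. It appears in the boundary case of the Neyman--Pearson lemma \citep{dantzig1951}, in the description of extreme points of vector integrals \citep{olech1966}, and in facial reduction \citep{borwein1981}. The first step of our proof is this argument. The principle that polyhedral pieces need no reduction steps is taken from \citet{lourenco2018}. Our contributions are the sliding level, the count $J^*$, and the matching lower bounds.

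\section{Optimal Fair Classifier as a Cascade of Post-Processings}\label{sec:main}

We first specify which statistics $t$ may be used.

\begin{definition}[Sliding Cascade]\label{def:cascade}
A measurable $t:\calX\to[0,1]$ is \emph{separating} if the scores are almost surely constant on $\{t(X)=\lambda\}$ for every atom $\lambda$ of $t(X)$.

A \emph{sliding cascade} over $V$, with leading level $F_0$ and depth $J\ge1$, is specified by $w_1,\dots,w_J,u\in V$, a finite set $\Lambda$ of \emph{exceptional} atoms of $t(X)$, and distributions $(q_\lambda)_{\lambda\in\Lambda}$ on $\calY$. If $t(x)=\lambda\in\Lambda$, it draws from $q_\lambda$. Otherwise it outputs
\[
\Lex(F_0,\,f_{w_1},\dots,f_{w_{J-1}},\,f_{w_J}+tf_u)(x).
\]
\end{definition}

\begin{remark}[Separating Statistics Always Exist]\label{rem:t}
Every $t$ with atomless law is separating. In general, let $t(x)=\varphi(\langle\theta,s(x)\rangle)$, where $\varphi$ is continuous, strictly increasing, and maps the range into $[0,1]$. It can be affine if $r$ is bounded. Let $X'$ be an independent copy of $X$. For fixed $s\ne s'$, the set $\{\theta:\langle\theta,s-s'\rangle=0\}$ is Lebesgue null. By Fubini's theorem, $\PP(t(X)=t(X'),\,s(X)\ne s(X'))=0$ for almost every $\theta$. Such a $t$ is separating, and its atoms correspond exactly to those of $s(X)$.
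\end{remark}

\begin{theorem}[Representation]\label{thm:main}
For every distribution, every $\calC$, and every $\alpha\ge0$, the dual \eqref{eq:dual} has a maximizer. For every maximizer $\psi$ and every separating $t$, a minimizer of \eqref{eq:prob} is given by a sliding cascade over $W$ with leading level $r+f_{w^\psi}$, depth at most
\[
J^*=\min\{d,\ (L-1)(m-1)+1\},
\]
and at most $d$ exceptional atoms. This classifier is supported on $\argmin_y(r+f_{w^\psi})(x,y)$.
\end{theorem}

If the leading level has an almost surely unique minimizer, the last sentence recovers the representation theorem of \citet{xian2024}. If the scores are atomless, Remark~\ref{rem:t} makes the classifier a deterministic function of the scores. For SP with two groups, the depth is one for any number of classes.

Both counts are optimal (the proof is in Appendix~\ref{app:lower}).

\begin{theorem}[Tightness]\label{thm:lower}
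Fix $L$, $n$, and a row of Table~\ref{tab:counts}. There is $\alpha_0>0$ such that, for each $\alpha\in[0,\alpha_0]$, there are attribute-blind problems with the 0-1 loss of the following two kinds.
\begin{enumerate}
\item The scores are atomless, and every optimal $\alpha$-fair cascade $\Lex(F_0,\dots,F_J)$ with $F_0,\dots,F_{J-1}$ affine and $F_J$ continuous in the scores has $J\ge J^*$. For $L=2$, this holds even if all levels are merely continuous.
\item Every optimal $\alpha$-fair classifier randomizes at $d$ distinct atoms of the scores.
\end{enumerate}
\end{theorem}

With an affine $t$, the classifier \eqref{eq:form} belongs to the class in Part~1. Hence $J^*$ is exactly the worst-case depth for that class.

\subsection{Deriving the Cascade}\label{sec:derive}

For a subspace $V$, define the \emph{moment} $M_V(\pi)\in V$ of a classifier by
\[
\langle M_V(\pi),v\rangle=\E\sum_y f_v(X,y)\pi(X,y)\qquad\text{for all }v\in V.
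\]
For balanced $\psi$ we have $\langle M_W(\pi),w^\psi\rangle=-\langle\psi,\rho(\pi)\rangle$. So $M_W(\pi)$ determines every difference $\rho_{c,k}(\pi)-\rho_{c,k'}(\pi)$.

The proof has two ingredients. The first is duality with no constraint qualification, proved in Appendix~\ref{app:main}.

\begin{lemma}[Duality]\label{lem:dual}
For every integrable real-valued $r$ and every $\alpha\ge0$, both \eqref{eq:prob} and \eqref{eq:dual} attain their optima, and the values agree. Every primal minimizer is supported on $\argmin_y(r+f_{w^\psi})(x,y)$ for every dual maximizer $\psi$.
\end{lemma}

The second says that a sliding cascade can imitate any way of breaking ties.

\begin{proposition}[Tie-Breaking]\label{prop:tie}
Let $d(V)\ge1$, let $t$ be separating, and let $F_0(x,\cdot)$ be a measurable function of the scores. Let $\pi$ be supported on $S_0(x)=\argmin_yF_0(x,y)$. Then there is a sliding cascade $\pi'$ over $V$ with leading level $F_0$, depth at most $J^*(V)$, and at most $d(V)$ exceptional atoms, which is supported on $S_0$ and has $M_V(\pi')=M_V(\pi)$.
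\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be a primal minimizer. By Lemma~\ref{lem:dual}, Proposition~\ref{prop:tie} applies with $V=W$ and $F_0=r+f_{w^\psi}$. The resulting $\pi'$ has the same moment as $\pi$, so it is $\alpha$-fair. Both classifiers are supported on $S_0$, so
\[
R(\pi')=\E\min_yF_0(X,y)-\langle M_W(\pi'),w^\psi\rangle=R(\pi).\qedhere
\]
\end{proof}

\subsection{Breaking Ties via Sliding Weights}\label{sec:slide}

It remains to prove Proposition~\ref{prop:tie}. The main point is that one generic direction $u$ removes almost all ties that matter, \emph{simultaneously for all weights} $w$. The uniformity is needed because $w$ will be chosen after $u$.

Call two classes $y,y'$ \emph{interchangeable} at $x$ if $f_v(x,y)=f_v(x,y')$ for all $v\in V$. Moving probability between interchangeable classes does not change $M_V$.

\begin{lemma}[Sliding Weights]\label{lem:slide}
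Let $t$ be separating, and let $b(x,\cdot)\in\RR^L$ be a measurable function of the scores. For $w,u\in V$, let $T(w,u)$ be the set of $x$ at which two non-interchangeable classes have the same value of $b+f_w+tf_u$. For Lebesgue almost every $u\in V$, the following hold for every $w\in V$.
\begin{enumerate}
\item There is a set $\Lambda$ of at most $d(V)$ atoms of $t(X)$ with $\PP(X\in T(w,u),\,t(X)\notin\Lambda)=0$.
\item Let $S(x)\ne\emptyset$ depend measurably on the scores, and let $\pi$ be supported on
\[
S'(x)=\argmin_{y\in S(x)}\,(b+f_w+tf_u)(x,y).
\]
Let $\pi'$ output $\min S'(x)$ if $t(x)\notin\Lambda$, and draw from $q_\lambda=\E[\pi(X,\cdot)\mid t(X)=\lambda]$ if $t(x)=\lambda\in\Lambda$. Then $\pi'$ is supported on $S'$, and $M_V(\pi')=M_V(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $k=d(V)+1$. Call $(u,x_1,\dots,x_k)$ \emph{bad} if the values $t_i=t(x_i)$ are distinct and, for some $w\in V$, all $x_i$ lie in $T(w,u)$. This means that, for some choice of pairs $(y_i,y_i')$, the functionals $a_i(v)=f_v(x_i,y_i)-f_v(x_i,y_i')$ on $V$ are nonzero and the system
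\begin{equation}\label{eq:system}
\beta_i+a_i(w)+t_i\,a_i(u)=0\quad(i\in[k]),\qquad \beta_i=b(x_i,y_i)-b(x_i,y_i'),
\end{equation}
has a solution $w$. There are finitely many choices of pairs, and solvability is an equality of two matrix ranks. So the bad set is measurable.

Fix the points and the pairs. Each $a_i$ vanishes on matrices with equal rows, so the $a_i$ lie in a space of dimension $d(V)$ and are linearly dependent. Take a minimal dependent set $I$, with $\sum_{i\in I}c_ia_i=0$ and all $c_i\ne0$. Since no $a_i$ is zero, $|I|\ge2$. Taking this combination of \eqref{eq:system} eliminates $w$ and leaves
\[
\sum_{i\in I}c_i\beta_i+\Big(\sum_{i\in I}c_it_ia_i\Big)(u)=0.
\]
For any $j\in I$, the functional in parentheses equals $\sum_{i\in I\setminus\{j\}}c_i(t_i-t_j)a_i$. This is nonzero by the minimality of $I$. Hence $u$ lies in an affine hyperplane of $V$.

For each $(x_1,\dots,x_k)$, the bad $u$ therefore form a null set. By Fubini's theorem, for almost every $u$, the tuple $(u,X_1,\dots,X_k)$ is bad with probability zero, where the $X_i$ are independent copies of $X$. Fix such a $u$ and any $w$, and consider the measure $B\mapsto\PP(X\in T(w,u),\,t(X)\in B)$ on $[0,1]$. If its support contained $k$ points, then $k$ disjoint intervals would have positive measure, and a bad tuple would have positive probability. So its support $\Lambda$ has at most $d(V)$ points, each of which is an atom. This proves Part~1.

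For Part~2, at almost every $x$ with $t(x)\notin\Lambda$, all classes in $S'(x)$ are interchangeable. The change from $\pi$ to $\pi'$ on these inputs leaves the moment unchanged. On $\{t(X)=\lambda\}$, both $g$ and $S'$ are almost surely constant because $t$ is separating. Averaging $\pi$ there preserves both the moment and the support.
\end{proof}

The next lemma shortens a cascade. It is purely algebraic, and is proved in Appendix~\ref{app:main}.

\begin{lemma}[Compression]\label{lem:compress}
Let $m(V)\ge1$. Any list of levels $f_{w_1},\dots,f_{w_{J-1}},f_{w_J}+tf_u$ with weights in $V$ can be replaced by a list of the same form, of length at most $\min\{J,(L-1)(m(V)-1)+1\}$, that induces the same lexicographic comparison of every two classes at every $x$.
\end{lemma}

We use four facts from \citet{rockafellar1970}, where $\ri$ denotes relative interior.
\begin{itemize}
\item[(C1)] A point $z$ of a convex set $\calK$ lies in $\ri\calK$ if every segment in $\calK$ ending at $z$ can be prolonged beyond $z$ within $\calK$ (Theorem~6.4).
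\item[(C2)] If $z\in\calK\setminus\ri\calK$, then some linear functional that is not constant on $\calK$ is minimized over $\calK$ at $z$ (Corollary~11.6.2).
\item[(C3)] A proper convex function has a subgradient at each point in the relative interior of its domain (Theorem~23.4).
\item[(C4)] If a polyhedron $Q$ meets that relative interior and $z$ minimizes the function over $Q$, then some subgradient $\psi$ at $z$ satisfies $\langle\psi,z'-z\rangle\ge0$ for all $z'\in Q$ (Theorem~27.4).
\end{itemize}
Also, the set $\Pi(S)$ of classifiers supported on $S$ is convex and weak$^*$ compact in $L^\infty(\PP_X)^L$. Its image under finitely many integrals against integrable functions is therefore compact and convex.

\begin{proof}[Proof of Proposition~\ref{prop:tie}]
Write $\mu=M_V(\pi)$ and $\calK(S)=M_V(\Pi(S))$. If $v$ has equal rows, then $\langle M_V(\cdot),v\rangle$ is the same for all classifiers. Thus $\dim\calK(S_0)\le d(V)$.

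\emph{Linear levels.} Suppose that $\pi\in\Pi(S_{j-1})$ and $\mu\notin\ri\calK(S_{j-1})$. By (C2), there is $w_j\in V$, not constant as a functional on $\calK(S_{j-1})$, such that
\[
\langle\mu,w_j\rangle=\min_{\mu'\in\calK(S_{j-1})}\langle\mu',w_j\rangle=\E\min_{y\in S_{j-1}(X)}f_{w_j}(X,y).
\]
So $\pi$ is supported on $S_j(x)=\argmin_{y\in S_{j-1}(x)}f_{w_j}(x,y)$. The functional $w_j$ is constant on $\calK(S_j)$, so $\dim\calK(S_j)<\dim\calK(S_{j-1})$. After $D\le d(V)$ steps we reach $\mu\in\ri\calK(S_D)$.

\emph{Sliding level.} If $D=d(V)$, then $\calK(S_D)=\{\mu\}$, and we take $J=D$, $u=0$, and $\Lambda=\emptyset$. Otherwise put $J=D+1$, and choose $u$ as in Lemma~\ref{lem:slide} with $b=0$. Define
\[
B(\pi'')=\E\Big[t(X)\sum_yf_u(X,y)\pi''(X,y)\Big],\qquad
\phi(\mu')=\min\{B(\pi''):\pi''\in\Pi(S_D),\ M_V(\pi'')=\mu'\}.
\]
The function $\phi$ is finite and convex on $\calK(S_D)$. By (C3), it has a subgradient $-w_J\in V$ at $\mu$. A classifier $\bar\pi$ attaining $\phi(\mu)$ then minimizes $B(\cdot)+\langle M_V(\cdot),w_J\rangle$ over all of $\Pi(S_D)$. It is therefore supported on $\argmin_{y\in S_D(x)}(f_{w_J}+tf_u)(x,y)$. Part~2 of Lemma~\ref{lem:slide} turns $\bar\pi$ into a sliding cascade that is supported on $S_D\subseteq S_0$, has moment $\mu$, and has at most $d(V)$ exceptional atoms.

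In both cases $J\le d(V)$. Lemma~\ref{lem:compress} brings the depth down to at most $J^*(V)$ without changing the classifier.
\end{proof}

\section{Noise-Free Post-Processing for Group Fairness}\label{sec:alg}

A cascade acts on exact ties, which estimation error can destroy. For computation it is more convenient to put a small sliding term into the leading level. LinearPost adds fresh noise to the risk at each prediction. The following procedure draws one matrix at training time instead.

\paragraph{Algorithm.} The inputs are $r$, $g$, $\calC$, a separating $t$, a tolerance, and a distribution on $\calX$ (true or empirical).
\begin{enumerate}
\item Draw a small matrix $u$, and set $r_u=r+tf_u$.
\item Find a maximizer $\psi$ of \eqref{eq:dual} with $r_u$ in place of $r$. For an empirical distribution, this is a finite linear program, with $p_k$ replaced by the sample mean of $g(\cdot,k)$.
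\item Return $h=\Lex(r+f_{w^\psi}+tf_u)$.
\end{enumerate}

Let $\osc(u)=\sup_{x,y,y'}|f_u(x,y)-f_u(x,y')|$, which is at most $2K\max_{y,k}|u(y,k)|$.

\begin{theorem}[One Level]\label{thm:one}
Run the algorithm on the true distribution with tolerance $\alpha$. For almost every $u\in W$, one can replace $h$ by fixed distributions on at most $d$ atoms of $t(X)$ so that the result is $\alpha$-fair and has risk at most $\OPT+\osc(u)$. If $t(X)$ is atomless, this holds for $h$ itself.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}, a minimizer for the risk $r_u$ is supported on $\argmin_y(r_u+f_{w^\psi})$. Apply Lemma~\ref{lem:slide} to it, with $V=W$, $b=r$, and $S=\calY$. As in the proof of Theorem~\ref{thm:main}, the resulting $\pi'$ is $\alpha$-fair and optimal for $r_u$. Comparing it with a minimizer $\pi^*$ of \eqref{eq:prob} gives
\[
R(\pi')-R(\pi^*)\le\E\Big[t(X)\sum_yf_u(X,y)\big(\pi^*(X,y)-\pi'(X,y)\big)\Big]\le\osc(u).\qedhere
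\]
\end{proof}

\subsection{Instantiations of the Representation}\label{sec:inst}

\paragraph{Standard Criteria.}
For SP, $W$ consists of the matrices whose rows all satisfy $\sum_ap_aw(y,a)=0$. For EO, the conditions are $\sum_ap_{a,y'}w(y,(a,y'))=0$ for each $y'$. In both cases the rows range independently over one space of dimension $m$, so $d=(L-1)m$. For EOpp, each constrained row ranges over its own space of dimension $n-1$, and these spaces use disjoint columns, so $d=m$. This gives Table~\ref{tab:counts}.

\paragraph{Attribute-Awareness.}
Suppose that $A$ is a function of $X$ and that $t(X)$ is atomless. If weights outside $W$ are allowed, the depth does not depend on $n$. To see this, apply Proposition~\ref{prop:tie} to an optimal classifier conditionally on each event $\{A=a\}$, with $V$ the space of all matrices supported on the columns of attribute $a$. Insert zero levels so that the cascades have equal depth, and add their weights. The sliding level alone then breaks the ties for SP, and depth $(L-1)^2+1$ suffices for EO.

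The next example is an instance of the observation of \citet{hardt2016} that threshold rules may be unable to equalize odds.

\begin{example}[The Sliding Term Is Necessary]\label{ex:eo}
Let $X=(A,U)$, where $A$ is uniform on $\{1,2\}$ and $U$ is independent of $A$ with a symmetric density on $[-\frac12,\frac12]$. Let $L=2$ and $\PP(Y=1\mid X)=\frac12+\gamma_AU$, with $\gamma_1=1$ and $\gamma_2=\gamma\in(0,1)$. Write $\pi_1=\pi(X,1)$. Exact EO holds if and only if neither $\E[\pi_1\mid A=a]$ nor $\gamma_a\E[U\pi_1\mid A=a]$ depends on $a$.

Given $A$, the scores are affine in $U$. So a cascade of affine levels, of any depth, is almost surely a constant or a one-sided threshold in $U$. Two thresholds with a common acceptance rate in $(0,1)$ have the same positive value of $|\E[U\pi_1\mid A=a]|$, which violates EO. Every exactly fair affine cascade is thus constant and has error $1/2$.

Now take $\pi_1=\one[U>0]$ when $A=2$, and $\pi_1=\gamma\one[U>0]+(1-\gamma)/2$ when $A=1$. This classifier is fair, and its error $\frac12-\gamma\E|U|$ can be arbitrarily small. By Theorem~\ref{thm:main} with $t=U+\frac12$, the optimum is attained by a deterministic rule. Its levels have degree at most two in $U$, so for each $a$ it accepts an interval or the complement of one, up to a null set.
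\end{example}

\paragraph{Nonlinear Criteria.}
Proposition~\ref{prop:tie} does not require $\pi$ to be optimal. Take the groups $\{A=a,Y=y\}$, $V=\RR^{L\times K}$, and $F_0=0$. Then every joint law of prediction, attribute, and label that some classifier achieves is also achieved by a sliding cascade, of depth at most $(L-1)(K-1)+1$ and with at most $(L-1)K$ exceptional atoms. Sliding cascades therefore suffice for every objective and constraint defined by that law. This includes the F-measure and predictive parity, which lie outside Definition~\ref{def:fair}.

\subsection{Finite Sample Estimation}\label{sec:sample}

The next result follows from Lemma~\ref{lem:slide} and a standard uniform convergence argument (Appendix~\ref{app:sample}). We do not claim a new rate. What is new is that the classifier is deterministic although uniqueness is not assumed.

\begin{theorem}[Sample Complexity]\label{thm:sample}
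Let $0\le r\le1$, let $t(X)$ be atomless, and let $0<p\le\min_kp_k$, $\varepsilon>0$, and $\delta\in(0,1)$. For a sufficiently large universal constant $C_0$, put
\[
\Delta=C_0\sqrt{\frac{LK\ln(NL)+\ln(1/\delta)}{N}},
\]
and suppose that $\Delta\le p/2$. Run the algorithm on $N$ independent samples of $X$ with tolerance $\alpha+4\Delta/p$, drawing $u$ independently and uniformly from $[-\frac{\varepsilon}{2K},\frac{\varepsilon}{2K}]^{L\times K}$. With probability at least $1-\delta$, the returned deterministic classifier is $(\alpha+12\Delta/p)$-fair and has risk at most $\OPT+\varepsilon+3\Delta$.
\end{theorem}

\section{Conclusion and Limitations}

The uniqueness assumption can be removed from the representation of optimal fair classifiers at no cost in risk or fairness. In the worst case this takes exactly $J^*$ tie-breaking levels and randomization on exactly $d$ atoms.

The exact cascade is a statement about the population problem, and we do not estimate its levels from data. Our lower bounds are proved for tolerances up to a constant that depends on $L$ and $n$. For $L\ge3$ they require all levels but the last to be affine, so nonlinear intermediate levels might allow a shorter cascade. Finally, determinism ensures that equal scores receive equal predictions. It gives no such guarantee for scores that are only close.

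\begin{thebibliography}{99}\small

\bibitem[Borwein and Wolkowicz(1981)]{borwein1981}
J.~Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83, 1981.

\bibitem[Charusaie and Samadi(2024)]{charusaie2024}
M.-A. Charusaie and S.~Samadi. A unifying post-processing framework for multi-objective learn-to-defer problems. arXiv:2407.12710, 2024.

\bibitem[Chen et~al.(2024)]{chen2024}
W.~Chen, Y.~Klochkov, and Y.~Liu. Post-hoc bias scoring is optimal for fair classification. In \emph{ICLR}, 2024.

\bibitem[Chzhen et~al.(2025)]{chzhen2025}
E.~Chzhen, M.~Hebiri, and G.~Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.

\bibitem[Cotter et~al.(2019)]{cotter2019}
A.~Cotter, H.~Narasimhan, and M.~Gupta. On making stochastic classifiers deterministic. In \emph{NeurIPS}, 2019.

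\bibitem[Dantzig and Wald(1951)]{dantzig1951}
G.~B. Dantzig and A.~Wald. On the fundamental lemma of Neyman and Pearson. \emph{Ann. Math. Statist.}, 22(1):87--93, 1951.

\bibitem[Dvoretzky et~al.(1951)]{dww1951}
A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.}, 22(1):1--21, 1951.

\bibitem[Hardt et~al.(2016)]{hardt2016}
M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.

\bibitem[Krein and Nudel'man(1977)]{krein1977}
M.~G. Krein and A.~A. Nudel'man. \emph{The Markov Moment Problem and Extremal Problems}. AMS, 1977.

\bibitem[Louren\c{c}o et~al.(2018)]{lourenco2018}
B.~F. Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya. Facial reduction and partial polyhedrality. \emph{SIAM J. Optim.}, 28, 2018. arXiv:1512.02549.

\bibitem[Lyapunov(1940)]{lyapunov1940}
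A.~Lyapunov. Sur les fonctions-vecteurs compl\`etement additives. \emph{Bull. Acad. Sci. URSS, S\'er. Math.}, 4:465--478, 1940.

\bibitem[Menon and Williamson(2018)]{menon2018}
A.~K. Menon and R.~C. Williamson. The cost of fairness in binary classification. In \emph{FAT*}, 2018.

\bibitem[Mohri et~al.(2018)]{mohri2018}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, 2nd edition, 2018.

\bibitem[Narasimhan et~al.(2024)]{narasimhan2024}
H.~Narasimhan, H.~G. Ramaswamy, S.~K. Tavker, D.~Khurana, P.~Netrapalli, and S.~Agarwal. Consistent multiclass algorithms for complex metrics and constraints. \emph{JMLR}, 25, 2024. arXiv:2210.09695.

\bibitem[Olech(1966)]{olech1966}
C.~Olech. Extremal solutions of a control system. \emph{J. Differential Equations}, 2, 1966.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

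\bibitem[Xian et~al.(2023)]{xian2023}
R.~Xian, L.~Yin, and H.~Zhao. Fair and optimal classification via post-processing. In \emph{ICML}, 2023.

\bibitem[Xian and Zhao(2024)]{xian2024}
R.~Xian and H.~Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.

\bibitem[Yang et~al.(2020)]{yang2020}
F.~Yang, M.~Cisse, and S.~Koyejo. Fairness with overlapping groups; a probabilistic perspective. In \emph{NeurIPS}, 2020.

\bibitem[Zeng et~al.(2024)]{zeng2024}
X.~Zeng, K.~Jiang, G.~Cheng, and E.~Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817, 2024.

\bibitem[Zhang et~al.(2026)]{zhang2026}
L.~Zhang, Y.~Li, X.~Feng, J.~Zhang, F.~Yu, and C.~Chen. Demystifying the optimal fair classifier in multi-class classification. In \emph{ICML}, 2026. arXiv:2606.00656.

\end{thebibliography}

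\appendix

\section{Omitted Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\calK$ be the set of achievable rate vectors $\rho(\pi)$. Let $\phi(\rho)=\min\{R(\pi):\rho(\pi)=\rho\}$, a convex function with domain $\calK$. Let $Q$ be the polyhedron of all real vectors with $|\rho_{c,k}-\rho_{c,k'}|\le\alpha$ for all $c$ and $k,k'\in\calI_c$.

The uniform classifier $\pi_0\equiv1/L$ has $\rho(\pi_0)\in Q$. So \eqref{eq:prob} is feasible, and by compactness it has a minimizer, with rates $\rho^*$. For any classifier $\pi$, the function $\tilde\pi=(1-\pi)/(L-1)$ is also a classifier, and $\pi_0=\frac1L\pi+(1-\frac1L)\tilde\pi$. By (C1), $\rho(\pi_0)\in\ri\calK$.

By (C4), $\phi$ has a subgradient $\psi^*$ at $\rho^*$ such that $\rho^*$ minimizes $\langle\psi^*,\cdot\rangle$ over $Q$. The set $Q$ is invariant under adding a constant to a block $c$, so $\psi^*$ is balanced. Each block of a point of $Q$ lies within $\alpha/2$ of a constant. Hence, for every balanced $\psi$,
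\[
\min_{\rho\in Q}\langle\psi,\rho\rangle=-\frac\alpha2\|\psi\|_1,
\qquad
G(\psi)=\min_\pi\big[R(\pi)-\langle\psi,\rho(\pi)\rangle\big]-\frac\alpha2\|\psi\|_1,
\]
where the second identity follows by minimizing pointwise. The subgradient inequality now gives $G(\psi^*)=\phi(\rho^*)-\langle\psi^*,\rho^*\rangle-\frac\alpha2\|\psi^*\|_1=\OPT$.

Finally, every $\alpha$-fair $\pi$ and every balanced $\psi$ satisfy
\[
R(\pi)\ \ge\ \E\sum_y(r+f_{w^\psi})(X,y)\pi(X,y)-\frac\alpha2\|\psi\|_1\ \ge\ G(\psi).
\]
So $\psi^*$ is a maximizer. For any optimal pair $(\pi,\psi)$, the second inequality is an equality, which is the claim about the support.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Write $m=m(V)$. Let $E\subseteq\RR^K$ be the span of the rows of the matrices in $V$, and let $z(x)$ be the orthogonal projection of $g(x,\cdot)$ onto $E$. For a pair $P=\{y<y'\}$, put $\partial_Pw=w_y-w_{y'}$. Then $f_w(x,y)-f_w(x,y')=\langle\partial_Pw,z(x)\rangle$ for $w\in V$. For $0\le j<J$, define
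\[
E_P^j=\{z\in E:\langle\partial_Pw_i,z\rangle=0\text{ for }1\le i\le j\}.
\]
The pair $P$ is tied at $x$ on the first $j$ levels of the list exactly when $z(x)\in E_P^j$. Call a level $1\le j<J$ \emph{thin} if $\dim E_P^{j-1}=1$ for every $P$ with $E_P^j\ne E_P^{j-1}$.

\paragraph{Removing Thin Levels.}
Let $j$ be thin. Delete it, and replace $w_{j+1}$ by $w_{j+1}+\Gamma w_j$ for a large constant $\Gamma$. We check that the comparison of a pair $P$ at a point $x$ is unchanged.

If $z(x)\notin E_P^{j-1}$, an earlier level decides it. If $z(x)\in E_P^j$, level $j$ contributes zero. In the remaining case, $E_P^{j-1}$ is a line, and $z(x)$ is a nonzero multiple of a fixed spanning vector $z_P$ with $\langle\partial_Pw_j,z_P\rangle\ne0$. Choose $\Gamma$ so that
\[
\Gamma\,|\langle\partial_Pw_j,z_P\rangle|>|\langle\partial_Pw_{j+1},z_P\rangle|+|\langle\partial_Pu,z_P\rangle|
\]
for each of the finitely many such $P$. Since $0\le t\le1$, the merged level then decides $P$ as level $j$ did. Repeat until no thin level is left.

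\paragraph{Counting the Other Levels.}
If $m=1$, every level $j<J$ is thin, so we end with $J=1$. Let $m\ge2$. Let $H_j$ be the graph on $\calY$ whose edges are the pairs with $\dim E_P^j\ge2$, and let $c_j$ be its number of components. Define
\[
\calN_j=\operatorname{span}\{(e_y-e_{y'})\otimes z:\ P=\{y,y'\}\in H_j,\ z\in E_P^j\},
\qquad
\Phi_j=\dim\calN_j-(L-c_j).
\]
The graphs $H_j$ and the spaces $\calN_j$ decrease with $j$, and $\Phi_0=(L-1)(m-1)$. The vectors $e_y-e_{y'}$ along the edges of a forest are linearly independent. A spanning forest of $H_j$ therefore gives $\dim\calN_j\ge2(L-c_j)$, so $\Phi_j\ge0$.

We claim that $\Phi_j\le\Phi_{j-1}-1$. Put $k=c_j-c_{j-1}$, so that the claim reads $\dim\calN_{j-1}-\dim\calN_j\ge k+1$.

Suppose that $k=0$. As a functional, $w_j$ vanishes on $\calN_j$. It does not vanish on $\calN_{j-1}$, because level $j$ is not thin. So the dimension drops by at least one.

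Suppose that $k\ge1$. Choose $k$ edges of $H_{j-1}$ that form a forest on the components of $H_j$. Consider the linear map that sums the rows of a matrix within each component of $H_j$. It annihilates $\calN_j$. It sends the spaces $(e_y-e_{y'})\otimes E_P^{j-1}$ of the chosen edges injectively to independent spaces, each of dimension at least two. So the dimension drops by at least $2k\ge k+1$.

It follows that $J-1\le\Phi_0=(L-1)(m-1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both parts use one construction. The distribution has a \emph{tie component}, on which two classes compete, and a \emph{bulk}, which fixes the moments that the tie-breaking must produce.

\paragraph{Inputs and Scores.}
An input is $x=(\eta,z)$, where $\eta$ is a probability vector on $\calY$ with all $\eta_y\ge1/(2L)$, and $z\in[-1,1]^m$. The coordinates of $z$ are indexed by pairs $(a,y)$ with $a<n$. For SP and binary EOpp only $y=1$ is used, and for the other two criteria all $y$ are used. We also number the coordinates $1,\dots,m$, and call $o(i)=y$ the \emph{owner} of the coordinate $i=(a,y)$. Set $z_{a,y}=0$ for unused $y$, and $z_{n,y}=-\sum_{a<n}z_{a,y}$. Define
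\[
\PP(A=a,Y=y\mid X=x)=\frac{\eta_y+\langle\sigma_y,z\rangle}{n}+\frac{z_{a,y}}{2Ln^2}.
\]
The vectors $\sigma_y\in\RR^m$ will satisfy $\sum_y\sigma_y=0$ and $\|\sigma_y\|_1\le1/(2Ln)$, which makes this a probability distribution. The scores are affine in $x$. They also determine $x$, since $g$ gives $z$ and then $r$ gives $\eta$. With $\mu_y(\pi)=\E[z\,\pi(X,y)]\in\RR^m$, the risk is
\begin{equation}\label{eq:hardrisk}
R(\pi)=1-\E\sum_y\eta_y\pi(X,y)-\sum_y\langle\sigma_y,\mu_y(\pi)\rangle.
\end{equation}

\paragraph{Distribution.}
Let $B_y$ be the set of $\eta$ whose unique largest entry is $\eta_y$. For a pair $P=\{y,y'\}$, put $\eta^P=\frac1{2L}\one+\frac14(e_y+e_{y'})$, which lies in the closures of both $B_y$ and $B_{y'}$. Each part of the proof will specify a probability measure $\nu$ on points $(\eta^P,z)$ and a reference classifier $\pi^\circ$ that is supported on $P$ at such points. When $\eta\in B_y$, the reference classifier outputs $y$.

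With probability $\beta=1/(12Lm)$, draw $X$ from $\nu$. Otherwise draw $y$ uniformly, draw $\eta$ uniformly from $B_y$, and independently draw $z$ with density $2^{-m}(1+3\langle\bar z_y,z\rangle)$. If $\|\bar z_y\|_1<1/3$, this density is positive on the cube and has mean $\bar z_y$. Note that $\E\eta$ depends on neither $\bar z_y$ nor $\sigma_y$.

\paragraph{Choosing the Parameters.}
We will have $\E z=0$. Then $\sum_y\mu_y(\pi)=0$ for all $\pi$, and $\PP(A=a,Y=y)=\E\eta_y/n$. The disparity in class $y$ between the groups $(a,y')$ and $(a',y')$ is
\[
\frac{\E[(z_{a,y'}-z_{a',y'})\pi(X,y)]}{2Ln\,\E\eta_{y'}}.
\]
For SP, the disparity between $a$ and $a'$ is given by the same expression with $y'=1$ and without the factor $\E\eta_{y'}$.

For $\mu=(\mu_y)_y$ with $\sum_y\mu_y=0$, let $\bar\mu$ be its \emph{constrained part}. For multiclass EOpp, this consists of coordinate $i$ of $\mu_{o(i)}$ for each $i$. For the other criteria it is all of $\mu$. By the formula above, $\pi$ is $\alpha$-fair if and only if $\bar\mu(\pi)\in\alpha Q$, where $Q$ is a polytope in the space of constrained parts that depends only on $\E\eta$. It is bounded because $\sum_{a\le n}z_{a,y}=0$, and because $\mu_2=-\mu_1$ for binary EOpp.

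Choose $\mu^\circ$ with $\sum_y\mu_y^\circ=0$ whose constrained part is a vertex of $Q$. Choose a linear functional that is maximized over $Q$ only at this vertex. On $\{\sum_y\mu_y=0\}$, it can be written as $\sum_y\langle\sigma_y,\mu_y\rangle$ with $\sum_y\sigma_y=0$. Scale it so that $\|\sigma_y\|_1\le1/(2Ln)$. Finally, set
\[
\bar z_y=\frac{L}{1-\beta}\Big(\alpha\mu_y^\circ-\beta\,\E_\nu[z\,\pi^\circ(X,y)]\Big).
\]
The second term contributes at most $Lm\beta/(1-\beta)<1/6$ to the $\ell_1$ norm. So $\|\bar z_y\|_1<1/3$ for all $\alpha$ up to some $\alpha_0>0$. By construction $\mu_y(\pi^\circ)=\alpha\mu_y^\circ$, and summing over $y$ confirms that $\E z=0$.

The classifier $\pi^\circ$ is $\alpha$-fair. It maximizes the first subtracted term of \eqref{eq:hardrisk} over all classifiers, and the second over all $\alpha$-fair ones. Consequently,
\begin{equation}\label{eq:forced}
\text{every optimal $\pi$ is supported on $\argmax_y\eta_y$ and has $\bar\mu(\pi)=\bar\mu(\pi^\circ)$.}
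\end{equation}
In particular, every optimal classifier agrees with $\pi^\circ$ on the bulk.

\paragraph{Part 2 (Randomization).}
For multiclass EOpp, let $\nu$ be uniform on the points $(\eta^{P_i},e_i)$, $i\in[m]$, where $P_i$ is any pair containing $o(i)$. For the other criteria, let it be uniform on the points $(\eta^{\{y,L\}},e_i)$ with $y<L$ and $i\in[m]$. In each case there are $d$ points. Let $\pi^\circ$ split each of them equally between its two classes.

In the first case, only the $i$th point contributes to coordinate $i$ of $\mu_{o(i)}$. In the second, only the point indexed by $(y,i)$ contributes to coordinate $i$ of $\mu_y$. By \eqref{eq:forced}, every optimal classifier also splits all $d$ points equally.

\paragraph{Part 1 (The Tie Component).}
Give each pair $P=\{y<y'\}$ a list $\ell_{P,1},\dots,\ell_{P,n_P}$ of signed coordinates of $z$.
\begin{itemize}
\item For SP, EO, and binary EOpp, the list is $z_1,\dots,z_m$ if $y$ is odd and $z_m,\dots,z_1$ if $y$ is even.
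\item For multiclass EOpp, it runs through the coordinates $i$ with $o(i)\in P$ in increasing order. The entry is $z_i$ if $o(i)=y$, and $-z_i$ if $o(i)=y'$.
\end{itemize}
Let $H_{P,\kappa}=\{z\in[-1,1]^m:\ell_{P,1}(z)=\dots=\ell_{P,\kappa}(z)=0\}$. For $0\le\kappa<n_P$, the \emph{piece} $(P,\kappa)$ is the uniform distribution on $\{\eta^P\}\times H_{P,\kappa}$. Let $\nu$ be the equal mixture of all pieces. Each piece has positive dimension, so the scores are atomless. On the piece $(P,\kappa)$, the first nonzero entry of the list is almost surely $\ell_{P,\kappa+1}(z)$. Let $\pi^\circ$ output $y$ if the first nonzero entry is positive, and $y'$ otherwise.

We show that $\pi^\circ$ is the only optimal classifier, up to null sets. Label the piece $(P,\kappa)$ by $(y^*,i)$, where $i$ is the coordinate in $\ell_{P,\kappa+1}$, and $y^*$ is $\min P$ for the first kind of list and $o(i)$ for the second. On this piece, $\pi^\circ$ outputs $y^*$ exactly when $z_i>0$. For an optimal $\pi$, it follows that
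\[
z_i\,\big(\pi(x,y^*)-\pi^\circ(x,y^*)\big)\le0
\]
almost everywhere on the piece, with strict inequality where $\pi\ne\pi^\circ$. By \eqref{eq:forced}, this expression has mean zero under $\nu$.

For the first kind of list, order the labels by $y^*$ and then by the position of $i$ in the list. For the second, order them by $i$. The expression above can be nonzero only on pieces whose pair contains $y^*$ and on which $z_i$ is not identically zero. Every such piece has label $(y^*,i)$ or an earlier one. Induction on the labels gives $\pi=\pi^\circ$ almost everywhere on every piece.

\paragraph{Part 1 (Progress of a Pair).}
Let $\Lex(F_0,\dots,F_J)$ be optimal, with continuous levels. It equals $\pi^\circ$ almost surely. For $P=\{y<y'\}$, put
\[
D_P^j(z)=F_j((\eta^P,z),y)-F_j((\eta^P,z),y').
\]
Let $\kappa_P(j)$ be the least $\kappa<n_P$ such that $D_P^0,\dots,D_P^j$ all vanish on $H_{P,\kappa}$. If there is none, let $\kappa_P(j)=n_P$. This is nondecreasing in $j$, and it has three further properties.
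\begin{enumerate}
\item[(a)] \emph{$\kappa_P(0)=0$.} We have $F_0(x,y)\le F_0(x,y')$ almost everywhere on $B_y\times[-1,1]^m$, and by continuity on its closure. The reverse inequality holds for $B_{y'}$. Hence $D_P^0\equiv0$.
\item[(b)] \emph{If $\kappa=\kappa_P(j-1)<n_P$, then $D_P^j$ vanishes on $H_{P,\kappa+1}$, so $\kappa_P(j)\le\kappa+1$.} On $H_{P,\kappa}$ the two classes are tied before level $j$. So $D_P^j\le0$ at almost every point where the cascade outputs $y$, that is, where $\ell_{P,\kappa+1}>0$. Likewise $D_P^j\ge0$ at almost every point where $\ell_{P,\kappa+1}<0$. Continuity gives the claim.
\item[(c)] \emph{$\kappa_P(J)=n_P$.} Otherwise $y$ and $y'$ are tied on all levels throughout a piece. The cascade then never outputs $y'$ there, whereas $\pi^\circ$ does so on half of the piece.
\end{enumerate}
These give $J\ge n_P$. This proves the theorem when $L=2$, where $n_P=m=J^*$, and when $m=1$, where $J^*=1$.

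Now let $L\ge3$ and $m\ge2$, and let the levels before $J$ be affine. Say that $P$ \emph{passes} coordinate $i$ at level $j$ if $\kappa_P(j)>\kappa_P(j-1)$ and $i$ is the coordinate in $\ell_{P,\kappa_P(j)}$. By (a)--(c), each pair passes all coordinates of its list, in order, at distinct levels in $\{1,\dots,J\}$.

For $1\le j<J$, let $v_y^j\in\RR^m$ be the coefficient vector of $z$ in $F_j(\cdot,y)$. An affine function vanishing on $H_{P,\kappa+1}$ is a linear combination of $\ell_{P,1},\dots,\ell_{P,\kappa+1}$. So (b) implies:
\begin{enumerate}
\item[(d)] If $\kappa=\kappa_P(j-1)<n_P$, then $v_y^j-v_{y'}^j$ is supported on the first $\kappa+1$ coordinates in the list of $P$. The pair passes the last of these at level $j$ if and only if the corresponding entry is nonzero.
\end{enumerate}

\paragraph{Part 1 (SP and EO).}
For $y<L$, let $\tau_y$ be the first level at which some pair with minimum $y$ passes a coordinate. That pair has $m-1$ more coordinates to pass, so
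\[
1\le\tau_y\le J-(m-1)<J.
\]
Let $y\le L-2$ and $j=\tau_{y+1}$. Some pair $\{y+1,y''\}$ with $y''>y+1$ passes its first coordinate $i$ at level $j$. By (d), $v_{y+1}^j$ and $v_{y''}^j$ differ in coordinate $i$. So $v_y^j$ differs in that coordinate from at least one of them.

Because the lists alternate in direction, $i$ is the \emph{last} coordinate for pairs with minimum $y$. By (d), some such pair has $\kappa_P(j-1)\ge m-1$. It passed nothing before level $\tau_y$, so $\tau_{y+1}\ge\tau_y+m-1$. Therefore
\[
J\ge\tau_{L-1}+m-1\ge1+(L-1)(m-1)=J^*.
\]

\paragraph{Part 1 (Multiclass EOpp).}
For $i\in[m]$, let $\tau_i$ be the first level at which some pair passes coordinate $i$. We show that $\tau_{i-1}<\tau_i$ for $i\ge2$, which gives $J\ge\tau_m\ge m=J^*$.

Put $j=\tau_i$, $y=o(i)$, and $y''=o(i-1)$. If $j=J$, take a pair containing $y$ and $y''$. It passes $i-1$ before $i$, and hence before level $J$.

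Let $j<J$, and let $\{y,y'\}$ be a pair that passes $i$ at level $j$, where now $y'$ may be smaller or larger than $y$. If $y''\in\{y,y'\}$, this pair has passed $i-1$ earlier. Otherwise, since $v_y^j$ and $v_{y'}^j$ differ in coordinate $i$, the vector $v_{y''}^j$ differs in that coordinate from one of them.
\begin{itemize}
\item If it differs from $v_y^j$, then by (d) the pair $\{y,y''\}$ has passed, before level $j$, every coordinate preceding $i$ in its list.
\item If it differs from $v_{y'}^j$, note that $i$ is not in the list of $\{y',y''\}$. By (d), that pair has passed its entire list before level $j$.
\end{itemize}
Both lists contain $i-1$. In either case $\tau_{i-1}<j$, which completes the proof.\qed

\section{Proofs for Section~\ref{sec:sample}}\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Hats denote empirical quantities. Let $\pi^*$ minimize \eqref{eq:prob}, and let $h_w=\Lex(r+f_w+tf_u)$ for $w\in\RR^{L\times K}$.

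\paragraph{Uniform Convergence.}
Condition on $u$. The outputs of $h_w$ on $N$ points are determined by the signs, zero included, of at most $NL^2$ affine functions of $w$. An arrangement of $M$ hyperplanes in $\RR^{LK}$ has at most $\sum_{i\le LK}2^i\binom Mi\le(2M+1)^{LK}$ faces. So there are at most $(2NL^2+1)^{LK}$ output patterns.

If a class of $[0,1]$-valued functions has at most $\Gamma$ value patterns on any $N$ points, then with probability at least $1-\delta$ its empirical means are uniformly within $O(\sqrt{\ln(2\Gamma/\delta)/N})$ of their expectations. This is the Rademacher bound combined with Massart's lemma \citep[Chapter~3]{mohri2018}. By a union bound, with probability at least $1-\delta$,
\[
|\hat p_k-p_k|\le\Delta,\qquad
\big|(\hat\E-\E)[g(X,k)\pi(X,y)]\big|\le\Delta,\qquad
|\hat R(\pi)-R(\pi)|\le\Delta
\]
for all $y$, all $k$, and all $\pi\in\{h_w\}_w\cup\{\pi^*\}$. We work on this event, on which $\hat p_k\ge p/2$. Since $0\le\hat\rho_{c,k}\le1$, these classifiers satisfy
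\begin{equation}\label{eq:rates}
|\hat\rho_{c,k}(\pi)-\rho_{c,k}(\pi)|\le\frac{\Delta+\hat\rho_{c,k}(\pi)\,|\hat p_k-p_k|}{p_k}\le\frac{2\Delta}{p}.
\end{equation}
In particular, $\pi^*$ is feasible for the empirical problem with tolerance $\alpha+4\Delta/p$. Let $\hat\pi$ minimize that problem for the risk $r_u$. As $\osc(u)\le\varepsilon$, we have $\hat R(\hat\pi)\le\hat R(\pi^*)+\varepsilon$.

\paragraph{Rounding.}
Let $h$ be the returned classifier. By Lemma~\ref{lem:dual}, $\hat\pi$ is supported on the minimizers of its single level. Almost surely, the sampled values of $t$ are distinct. Apply Part~1 of Lemma~\ref{lem:slide} to the empirical distribution, with $V=\RR^{L\times K}$ and $b=r$. Since $u$ is independent of the sample, almost surely the minimizers are interchangeable at all but at most $(L-1)K$ sample points.

Interchangeable minimizers contribute equally to all the moments $\hat\E[g(X,k)\pi(X,y)]$. Being tied, they also have equal values of $r$. So these moments and the empirical risk differ between $h$ and $\hat\pi$ by at most $LK/N\le\Delta$. Each empirical rate differs by at most $2\Delta/p$.

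\paragraph{Constraint Violation and Excess Risk.}
The empirical disparities of $h$ are thus at most $\alpha+8\Delta/p$. By \eqref{eq:rates}, its true disparities are at most $\alpha+12\Delta/p$. For the risk,
\[
R(h)\le\hat R(h)+\Delta\le\hat R(\hat\pi)+2\Delta\le\hat R(\pi^*)+\varepsilon+2\Delta\le\OPT+\varepsilon+3\Delta.\qedhere
\]
\end{proof}

\end{document}
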